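\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\mathrm{OT}_{\eps}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bx}{\boldsymbol{x}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
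\newtheorem{remark}[theorem]{Remark}

\title{Repairing One Coupling: An Elementary Derivation of the\\
Entropic Wasserstein Sheaf Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Xie and Li place a probability measure at each node of a causal graph and charge each edge an entropic transport cost. Their main theorem identifies the Wasserstein gradient flow of the resulting free energy with a system of coupled Fokker--Planck equations, the \textit{Entropic Wasserstein Sheaf Laplacian}. The difficulty is to differentiate the transport cost in its marginals. They cite an infinite-dimensional envelope theorem for this step, and the complete proofs that we know control the Sinkhorn potentials of the perturbed problem.

We give a proof that never solves the perturbed problem. Subtracting its marginal error from the old optimal density produces a coupling of the new marginals, and the inequalities $1-1/t\le\log t\le t-1$ show that this coupling is optimal up to a quadratic error. The theorem follows in a few lines. The argument needs no duality theorem, envelope theorem or stability result for potentials, and it allows Lipschitz mechanisms that are neither smooth nor invertible.
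\end{abstract}

\section{Introduction and Motivating Example}

In the causal sheaf of \citet{wu2026}, an edge $u\to v$ asks that a mechanism $\Phi_{uv}$ carry the law at $u$ to the law at $v$. These requests can conflict, for instance on a triangle $A\to B\to C$, $A\to C$. The authors measure each violation by entropic optimal transport and let all the laws descend the total cost, with an entropy added at each node. Their main theorem, stated in their Section~5, computes this descent. Every node diffuses, and it drifts in a potential assembled from the Sinkhorn potentials of its edges.

The cost of an edge is itself a minimum over couplings, so one has to know how that minimum responds when a marginal moves. A two-point space shows how to find out cheaply. Give both marginals the weights $(\frac12,\frac12)$, and let a move between the points cost $\eps\log3$. The optimal coupling has density $k$ with respect to the product of the marginals, where
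\[
k=\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix},
\qquad
q=\begin{pmatrix}3/2-s&1/2+s\\1/2-s&3/2+s\end{pmatrix}.
\]
Now change the row weights to $(\frac12+s,\frac12-s)$. Each row of $k$ still has average $1$, but the columns have weighted averages $1+s$ and $1-s$. Subtracting the error from each column gives $q$. This repairs the columns, and it leaves the row averages alone because the errors cancel. So $q$ is the density of a coupling of the new marginals, and its relative entropy with respect to $k$ is $O(s^2)$.

The same subtraction works for general measures (Lemma~\ref{lem:repair}). It shows that the cost is linear in each marginal up to a quadratic error. Linear functionals pass through a mechanism by the definition of the pushforward, and this gives the theorem (Theorem~\ref{thm:main}). The whole proof is in Section~\ref{sec:main}. Sections~\ref{sec:prelim} and~\ref{sec:sheaf} fix the definitions, and Section~\ref{sec:equilibrium} records two consequences for equilibria.

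\section{Related Work}

\textbf{Sheaf Laplacians and Causal Models.}
Laplacians of cellular sheaves of vector spaces are studied by \citet{hansen2019}. The version with measures at the nodes, its energy and the equation proved here are due to \citet{wu2026}. They write the cost in dual form, differentiate the supremum by a cited envelope theorem, and carry a velocity field through the mechanism and back. Their pullback lemma, which contains these steps, is stated for smooth diffeomorphisms. We use none of their results.

\textbf{Differentiating Entropic Transport.}
That the Sinkhorn potentials are the first variation of the entropic cost is known \citep[Proposition~2]{feydy2019}. The usual proof traps a difference quotient between the dual values of the old and the new potentials. It then shows that the new potentials converge to the old ones, using equicontinuity, the Arzel\`a--Ascoli theorem and uniqueness. \citet{mallery2025} also go through continuity of potentials, for unbounded supports. \citet{carlier2024} prove much more, including well-posedness of related Fokker--Planck systems on convex Euclidean domains, by the implicit function theorem and the Fredholm alternative.

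The closest estimate to ours is Proposition~12 of \citet{rigollet2022}. For empirical marginals, it bounds the dual gap of given potentials by their squared marginal errors. Its proof bounds the potentials of the perturbed problem, establishes strong concavity of the normalized dual on bounded sets, and deduces a Polyak--{\L}ojasiewicz inequality. We therefore claim neither the first variation nor a quadratic error bound as new. Our contribution is to replace these arguments by one explicit coupling.

\textbf{Correcting Marginals and Gradient Flows.}
Adjusting a table to prescribed margins is an old idea \citep{deming1940}, and an additive correction is the last step of the rounding procedure of \citet{altschuler2017}. Our correction is of this kind. We have not seen it used to differentiate the entropic cost. The variation of the entropy at the end of our proof is the computation of \citet{jordan1998}.

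\section{Mathematical Preliminaries}
\label{sec:prelim}

\subsection{Wasserstein Distances and Variations}

Let $\M$ be a compact Riemannian manifold without boundary, and let $\Pp(\M)$ be its Borel probability measures. We write $\W_1\le\W_2$ for the Wasserstein distances. For a Lipschitz function $h$ and a Lipschitz map $\Phi$, integrating against a coupling gives
\begin{equation}\label{eq:lip}
\Big|\int h\,d(\nu-\mu)\Big|\le\Lip(h)\,\W_1(\mu,\nu),
\qquad
\W_1(\Phi_\#\mu,\Phi_\#\nu)\le\Lip(\Phi)\,\W_1(\mu,\nu).
\end{equation}
The entropy is $H(\mu)=\int\rho\log\rho\,d\mathrm{vol}$ if $\mu$ has density $\rho$, and $+\infty$ if it has no density.

In Otto's calculus, the tangent space at $\mu$ is the closure in $L^2(\mu)$ of the smooth gradients $\nabla\varphi$. We vary $\mu$ along a smooth vector field $\xi$ by pushing it forward under
\[
\psi_s(x)=\exp_x(s\,\xi(x)),
\]
which is $x+s\xi(x)$ in flat space. For small $|s|$ this is a diffeomorphism. It moves points by at most $|s|\,\|\xi\|_\infty$, and its Jacobian determinant is $J_s=1+s\,\nabla\!\cdot\xi+O(s^2)$, uniformly on $\M$.

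\subsection{Regularity Assumptions}

Fix $\eps>0$ and a finite directed graph $\G$ without self-loops, with edge weights $\omega_{uv}>0$.

\begin{assumption}[State Spaces, Mechanisms and Costs]\label{ass}
Throughout the paper:
\begin{enumerate}
\item \textbf{State spaces:} each node $v$ carries a compact Riemannian manifold $\M_v$ without boundary.
\item \textbf{Mechanisms:} each edge $u\to v$ carries a Lipschitz map $\Phi_{uv}:\M_u\to\M_v$.
\item \textbf{Costs:} each $\M_v$ carries a symmetric Lipschitz cost $c\ge0$ that vanishes exactly on the diagonal.
\end{enumerate}
\end{assumption}

\begin{remark}[Scope]
This includes the acyclic graphs and bi-Lipschitz diffeomorphisms of \citet{wu2026}. The cost may be any positive multiple of a squared Euclidean or geodesic distance, and the cut locus causes no trouble. Those authors also allow compact domains as state spaces. Section~\ref{sec:main} applies to these without change, with $\xi$ and $\varphi$ compactly supported in the interior.
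\end{remark}

\subsection{Entropic Transport and Sinkhorn Potentials}

For $\alpha,\beta\in\Pp(\M)$, let $\D(\alpha,\beta)$ be the set of measurable $q\ge0$ such that $q\,(\alpha\otimes\beta)$ has marginals $\alpha$ and $\beta$. The entropic transport cost is
\begin{equation}\label{eq:ot}
\OT(\alpha,\beta)=\inf_{q\in\D(\alpha,\beta)}\iint(c+\eps\log q)\,q\;d\alpha\,d\beta,
\qquad 0\log0=0.
\end{equation}
\textit{Sinkhorn potentials} for $(\alpha,\beta)$ are continuous functions $(g,f)$ for which the kernel
$k(x,y)=e^{(g(x)+f(y)-c(x,y))/\eps}$ satisfies
\begin{equation}\label{eq:sinkhorn}
\int k(x,y)\,d\beta(y)=1\ \text{ for all }x,
\qquad
\int k(x,y)\,d\alpha(x)=1\ \text{ for all }y.
\end{equation}
We call these the row and column conditions. The potentials exist and are unique up to $(g+a,f-a)$ with $a\in\R$. This classical fact is needed even to state the theorem, and we recall its proof in Appendix~\ref{app:potentials}. The row condition says that $g(x)=-\eps\log\int e^{(f-c(x,\cdot))/\eps}d\beta$, so $g$ is Lipschitz because $c$ is. The same holds for $f$. Hence $k$ is Lipschitz and has a positive minimum.

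\section{The Causal Sheaf and Its Free Energy}
\label{sec:sheaf}

A \textit{configuration} is a family $\bmu=(\mu_i)$ with $\mu_i\in\Pp(\M_i)$. For an edge $u\to v$, let $(g_{v\leftarrow u},f_{v\leftarrow u})$ be Sinkhorn potentials for $(\Phi_{uv\#}\mu_u,\mu_v)$. The parents and children of $i$ form the sets $\pa(i)$ and $\ch(i)$.

\begin{definition}[Dirichlet Energy and Free Energy]
For $\sigma\ge0$, set
\[
\E_\eps(\bmu)=\sum_{u\to v}\omega_{uv}\,\OT(\Phi_{uv\#}\mu_u,\mu_v),
\qquad
\F_\sigma(\bmu)=\E_\eps(\bmu)+\sigma\sum_iH(\mu_i),
\]
with $\F_0=\E_\eps$. Call $\bmu$ \textit{regular} if every $\mu_i$ has a density and $\F_\sigma(\bmu)<\infty$.
\end{definition}

\begin{remark}[Normalization]
By \eqref{eq:dual} below, $\OT$ is the quantity $\frac12\W_{2,\eps}^2$ of \citet[Appendix~A.1]{wu2026}. We count each edge once, as they do when deriving the equation in their Appendix~A.2. Their Section~4 counts each edge twice, which only doubles the weights. Their proof adds the entropy $\eps H$, and assigns it the diffusion $\frac\eps2\Delta$ in the main text and $\eps\Delta$ in the appendix. We treat all $\sigma$ at once. The equation in their theorem is the case $\sigma=\eps/2$.
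\end{remark}

Write $\bmu^{i,\nu}$ for $\bmu$ with $\mu_i$ replaced by $\nu$, and define
\[
D_i\F_\sigma(\bmu)[\xi]=\frac{d}{ds}\Big|_{s=0}\F_\sigma\big(\bmu^{i,\,\psi_{s\#}\mu_i}\big).
\]
The Wasserstein gradient at node $i$ is the tangent vector that represents this linear form in $L^2(\mu_i)$. A curve $\mu_t$ has velocity $v_t$ when $\frac{d}{dt}\int\varphi\,d\mu_t=\int\langle v_t,\nabla\varphi\rangle\,d\mu_t$ for all smooth $\varphi$. So the equation $\partial_t\mu_i=-\mathrm{grad}_{\W_2}\F_\sigma$ has the following weak form.

\begin{definition}[Wasserstein Gradient Flow]\label{def:flow}
A weakly continuous curve $\bmu_t$, regular for almost every $t$, is a \textit{gradient flow} of $\F_\sigma$ if
\begin{equation}\label{eq:flow}
\frac{d}{dt}\int\varphi\,d\mu_{i,t}=-D_i\F_\sigma(\bmu_t)[\nabla\varphi]
\end{equation}
as distributions in $t$, for every node $i$ and every $\varphi\in C^\infty(\M_i)$.
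\end{definition}

\section{The Repair Lemma and the Sheaf Laplacian}
\label{sec:main}

The inequalities $1-1/t\le\log t\le t-1$ give, for all numbers $q\ge0$ and $k>0$,
\begin{equation}\label{eq:log}
q-k\;\le\;q\log\frac qk\;\le\;q-k+\frac{(q-k)^2}{k}.
\end{equation}

\begin{lemma}[First Variation via Marginal Repair]\label{lem:repair}
Let $(g,f)$ be Sinkhorn potentials for $(\alpha,\beta)$, with kernel $k$. Put $\kappa=\min k$ and $L=\Lip(k)$. If $\alpha'\in\Pp(\M)$ and $\delta:=L\,\W_1(\alpha,\alpha')\le\kappa$, then
\[
0\;\le\;\OT(\alpha',\beta)-\OT(\alpha,\beta)-\int g\,d(\alpha'-\alpha)\;\le\;\frac{\eps\,\delta^2}{\kappa}.
\]
The same holds in the second marginal, with $f$ in place of $g$.
\end{lemma}

\begin{proof}
Substituting $c=g+f-\eps\log k$ in \eqref{eq:ot} gives
\begin{equation}\label{eq:split}
\OT(\alpha',\beta)=\int g\,d\alpha'+\int f\,d\beta+\eps R(\alpha'),
\qquad
R(\alpha')=\inf_{q\in\D(\alpha',\beta)}\iint q\log\frac qk\;d\alpha'd\beta.
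\end{equation}
By the row condition, $\iint(q-k)\,d\alpha'd\beta=0$ for every $q\in\D(\alpha',\beta)$. So $R(\alpha')\ge0$ by the left half of \eqref{eq:log}.

Now consider the column error
\[
r(y)=\int k(x,y)\,d\alpha'(x)-1=\int k(x,y)\,d(\alpha'-\alpha)(x).
\]
We have $|r|\le\delta\le\kappa$ by \eqref{eq:lip}, and $\int r\,d\beta=0$ by the row condition. Therefore
\[
q(x,y)=k(x,y)-r(y)
\]
is nonnegative and satisfies $\int q\,d\beta(y)=1$ and $\int q\,d\alpha'(x)=1$. It belongs to $\D(\alpha',\beta)$, and the right half of \eqref{eq:log} gives $R(\alpha')\le\iint r^2/k\;d\alpha'd\beta\le\delta^2/\kappa$.

In particular $R(\alpha)=0$. Subtracting \eqref{eq:split} at $\alpha$ from \eqref{eq:split} at $\alpha'$ proves the claim. For the second marginal, exchange $x$ and $y$.
\end{proof}

\begin{theorem}[The Entropic Wasserstein Sheaf Laplacian]\label{thm:main}
Under Assumption~\ref{ass}, associate with a configuration $\bmu$ the functions
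\[
V_i=\sum_{p\in\pa(i)}\omega_{pi}\,f_{i\leftarrow p}
+\sum_{j\in\ch(i)}\omega_{ij}\,\big(g_{j\leftarrow i}\circ\Phi_{ij}\big).
\]
Then $V_i$ is the first variation of the Dirichlet energy at node $i$: as $\W_1(\mu_i,\nu)\to0$,
\begin{equation}\label{eq:expansion}
\E_\eps(\bmu^{i,\nu})-\E_\eps(\bmu)=\int V_i\,d(\nu-\mu_i)+O\big(\W_1(\mu_i,\nu)^2\big).
\end{equation}
If $\bmu$ is regular, then for every smooth vector field $\xi$ the derivative of $\F_\sigma$ exists, and
\begin{equation}\label{eq:derivative}
D_i\F_\sigma(\bmu)[\xi]=\int\big(\langle\nabla V_i,\xi\rangle-\sigma\,\nabla\!\cdot\xi\big)\,d\mu_i.
\end{equation}
Consequently, a weakly continuous curve that is regular for almost every $t$ is a Wasserstein gradient flow of $\F_\sigma$ if and only if, at every node, it is a weak solution of
\begin{equation}\label{eq:fp}
\partial_t\mu_i=\nabla\cdot\bigg(\mu_i\,\nabla\bigg[
\sum_{p\in\pa(i)}\omega_{pi}\,f_{i\leftarrow p}
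+\sum_{j\in\ch(i)}\omega_{ij}\,\big(g_{j\leftarrow i}\circ\Phi_{ij}\big)\bigg]\bigg)
+\sigma\,\Delta\mu_i.
\end{equation}
For $\sigma=\eps/2$, this is the system of \citet{wu2026}.
\end{theorem}

\begin{proof}
Replace $\mu_i$ by $\nu$, and apply Lemma~\ref{lem:repair} to each edge at $i$. By \eqref{eq:lip}, every error is $O(\W_1(\mu_i,\nu)^2)$. Up to this error, the cost of an edge $p\to i$ changes by $\int f_{i\leftarrow p}\,d(\nu-\mu_i)$, and the cost of an edge $i\to j$ changes by
\[
\int g_{j\leftarrow i}\;d(\Phi_{ij\#}\nu-\Phi_{ij\#}\mu_i)
=\int g_{j\leftarrow i}\circ\Phi_{ij}\;d(\nu-\mu_i).
\]
The weighted sum is \eqref{eq:expansion}.

Next let $\bmu$ be regular and take $\nu=\psi_{s\#}\mu_i$, so that $\W_1(\mu_i,\nu)=O(|s|)$. If $\mu_i$ has density $\rho$, then the density of $\nu$ at $\psi_s(x)$ is $\rho(x)/J_s(x)$. Hence $H(\nu)=H(\mu_i)-\int\log J_s\,d\mu_i$, and
\[
\F_\sigma(\bmu^{i,\nu})-\F_\sigma(\bmu)
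=\int\big(V_i\circ\psi_s-V_i-\sigma\log J_s\big)\,d\mu_i+O(s^2).
\]
The function $V_i$ is Lipschitz, so it is differentiable $\mu_i$-almost everywhere by Rademacher's theorem. Divide by $s$ and use dominated convergence to obtain \eqref{eq:derivative}.

With $\xi=\nabla\varphi$, equation \eqref{eq:flow} now reads
\[
\frac{d}{dt}\int\varphi\,d\mu_{i,t}
=\int\big(\sigma\Delta\varphi-\langle\nabla V_i,\nabla\varphi\rangle\big)\,d\mu_{i,t},
\]
which is the weak form of \eqref{eq:fp}.
\end{proof}

\begin{remark}[The Pullback Formula and the Diffusion]
For one edge of weight $1$ and $\sigma=0$, equation \eqref{eq:derivative} says that $\mu\mapsto\OT(\Phi_\#\mu,\beta)$ has Wasserstein gradient $\nabla(g\circ\Phi)$. This is the Entropic Pullback Lemma of \citet{wu2026}, now for every Lipschitz $\Phi$. The case $\sigma=0$ also shows that the edge costs produce no diffusion term. That term comes entirely from the node entropies. Like their derivation, ours varies one node at a time. Appendix~\ref{app:joint} shows that the same $V_i$ give the derivative when all nodes move together.
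\end{remark}

\section{Global Equilibrium and Frustration}
\label{sec:equilibrium}

The proof of the main theorem is complete. This section explains what it does and does not say about equilibria.

\subsection{Pareto-Optimal Stationary States}

\citet{wu2026} introduce their equation as the evolution required to reach a Pareto-optimal equilibrium. In their proof this requirement means following the Wasserstein gradient flow, and that is the statement of Theorem~\ref{thm:main}. The connection with Pareto optimality is the following.

\begin{proposition}[Optimal Equilibria Are Stationary]
For $\sigma>0$, the free energy $\F_\sigma$ has a minimizer. Every minimizer is a stationary solution of \eqref{eq:fp}, and is Pareto-optimal for the edge costs and node entropies taken together.
\end{proposition}

\begin{proof}
The space of configurations is weakly compact. The entropy is weakly lower semicontinuous. So is each edge cost, since \eqref{eq:dual} writes it as a supremum of weakly continuous functions. Thus a minimizer exists. It is regular because $\F_\sigma$ is finite at the normalized volume measures. The derivatives \eqref{eq:derivative} vanish there, so it is stationary. Finally, $\F_\sigma$ is a combination of the edge costs and node entropies with positive coefficients. At a minimizer, none of them can decrease unless another increases.
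\end{proof}

\subsection{An Explicit Frustration Inequality}

The left half of \eqref{eq:log}, in the form \eqref{eq:dual}, also decides when the Dirichlet energy stays away from zero. For $\bx=(x_i)\in\prod_i\M_i$, put $c_{uv}(\bx)=c(\Phi_{uv}(x_u),x_v)$.

\begin{proposition}[Two-Sided Frustration Bound]\label{prop:frustration}
Whether the infimum runs over all configurations or only over those with densities,
\[
\min_{\bx}\sum_{u\to v}\omega_{uv}\,\eps\big(1-e^{-c_{uv}(\bx)/\eps}\big)
\;\le\;\inf_{\bmu}\E_\eps(\bmu)\;\le\;
\min_{\bx}\sum_{u\to v}\omega_{uv}\,c_{uv}(\bx).
\]
In particular, $\inf\E_\eps>0$ if and only if the equations $x_v=\Phi_{uv}(x_u)$ have no common solution.
\end{proposition}

\begin{proof}
Taking both functions to be zero in \eqref{eq:dual} gives
\[
\OT(\Phi_{uv\#}\mu_u,\mu_v)\ge\int\eps\big(1-e^{-c_{uv}/\eps}\big)\,d\big(\textstyle\bigotimes_i\mu_i\big).
\]
Sum over the edges with their weights, and bound the integrand below by its minimum. For the upper bound, take $q=1$ in \eqref{eq:ot} and let $\mu_i$ be uniform on a ball shrinking to $x_i$. Each of the two minima vanishes exactly when some $\bx$ makes every $c_{uv}(\bx)$ zero.
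\end{proof}

\begin{remark}[Two Limits of the Theory]
Take the triangle $A\to B\to C$, $A\to C$, with a unit circle at each node, identity mechanisms and $c(x,y)=\|x-y\|^2$. At the uniform configuration the potentials are constant, so this configuration is stationary. Each edge has the positive cost $-\eps\log\int e^{-c(x,y)/\eps}\,dy$, where $dy$ is normalized arc length.

First, measures on a common short arc have smaller edge costs and finite entropy. For large weights the uniform configuration is therefore not a minimizer of $\F_\sigma$. So a solution of \eqref{eq:fp} need not approach a minimizer.

Second, at any configuration $(\mu,\mu,\mu)$ the tangent coboundary of \citet{wu2026} sends $(v_A,v_B,v_C)$ to $(v_A-v_B,\,v_B-v_C,\,v_A-v_C)$. Its image lies in the closed proper subspace $\{w_1+w_2=w_3\}$, so its cokernel $H^1$ is nonzero. Yet $\inf\E_\eps=0$ by Proposition~\ref{prop:frustration}. Thus the hypothesis $H^1\ne0$ in their Topological Frustration Inequality is not sufficient. Proposition~\ref{prop:frustration} gives the exact condition.
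\end{remark}

\section{Conclusion and Future Work}

The Entropic Wasserstein Sheaf Laplacian follows from one coupling, $q=k-r$, and one scalar inequality. Only the potentials at the current configuration enter the proof, and the mechanisms enter only through their Lipschitz constants and the definition of the pushforward.

\textbf{Future Directions.} Like the theorem it reproves, Theorem~\ref{thm:main} identifies the equation of the flow. We have not addressed existence, uniqueness or long-time behaviour of its solutions, nor the separate claims of \citet{wu2026} on curvature, tearing and tunneling. The constant $\kappa$ can be exponentially small in $1/\eps$. This is harmless at fixed $\eps$, but a different repair would be needed to study the limit $\eps\to0$.

\appendix

\section{Classical Facts about Sinkhorn Potentials}
\label{app:potentials}

\subsection{Existence and Uniqueness}

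We recall the contraction argument, which for matrices goes back to \citet{franklin1989}. For $\gamma\in\Pp(\M)$ and $h\in C(\M)$, let
\[
T_\gamma h(x)=-\eps\log\int e^{(h(y)-c(x,y))/\eps}\,d\gamma(y).
\]
Then \eqref{eq:sinkhorn} says that $g=T_\beta f$ and $f=T_\alpha g$. Since $T_\gamma(h+a)=T_\gamma h-a$ for constants $a$, the map $T_\gamma$ acts on the Banach space $C(\M)/\R$, with norm $\osc h=\max h-\min h$.

Let $h_s=h+sw$ with $w\in C(\M)$. Let $P_{s,x}$ and $Q_s$ be the probability measures proportional to $e^{(h_s-c(x,\cdot))/\eps}\gamma$ and $e^{h_s/\eps}\gamma$. Then
\[
\frac{d}{ds}T_\gamma h_s(x)=-\int w\,dP_{s,x},
\qquad
P_{s,x}\ge\theta\,Q_s,\quad\theta=e^{-\max c/\eps}.
\]
The part $\theta Q_s$ does not depend on $x$, so this derivative has oscillation at most $(1-\theta)\osc w$. Integrating over $s\in[0,1]$ shows that $T_\gamma$ is a strict contraction.

By Banach's theorem there is an $f$, unique modulo constants, with $f=T_\alpha T_\beta f+\lambda$ for some $\lambda\in\R$. Put $g=T_\beta f$. The rows of $k$ integrate to $1$ and its columns to $e^{\lambda/\eps}$, so $\lambda=0$ by Fubini's theorem. This proves existence and uniqueness up to $(g+a,f-a)$.

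\subsection{The Dual Formula}

For continuous $\tilde g,\tilde f$, put $\tilde k(x,y)=e^{(\tilde g(x)+\tilde f(y)-c(x,y))/\eps}$. Then
\begin{equation}\label{eq:dual}
\OT(\alpha,\beta)=\max_{\tilde g,\tilde f}
\Big\{\int\tilde g\,d\alpha+\int\tilde f\,d\beta+\eps\iint(1-\tilde k)\,d\alpha\,d\beta\Big\}.
\end{equation}
Indeed, substituting $c=\tilde g+\tilde f-\eps\log\tilde k$ in \eqref{eq:ot} and using the left half of \eqref{eq:log} shows that the cost of every $q\in\D(\alpha,\beta)$ is at least the expression in braces. Equality holds for the Sinkhorn potentials and $q=k$. Section~\ref{sec:main} does not use this formula.

\section{Moving All Nodes at Once}
\label{app:joint}

This supplement is not needed for Theorem~\ref{thm:main}. It shows that the nodewise gradients form a Fr\'echet derivative on the product of the Wasserstein spaces. The proof repairs rows and columns together.

\begin{proposition}[Joint Differentiability]
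Suppose that every $\mu_i$ has a density. As $\delta:=\sum_i\W_2(\mu_i,\nu_i)\to0$,
\[
\E_\eps(\bnu)-\E_\eps(\bmu)=\sum_i\int V_i\,d(\nu_i-\mu_i)+o(\delta).
\]
\end{proposition}

\begin{proof}
Fix an edge $u\to v$. Let $(\alpha,\beta)=(\Phi_{uv\#}\mu_u,\mu_v)$, with potentials $(g,f)$ and kernel $k$, and let $(\alpha',\beta')=(\Phi_{uv\#}\nu_u,\nu_v)$. Put
\[
a(x)=\int k(x,\cdot)\,d\beta'-1,\qquad
r(y)=\int k(\cdot,y)\,d\alpha'-1,\qquad
m=\iint k\,d\alpha'd\beta'-1.
\]
Then $\int a\,d\alpha'=\int r\,d\beta'=m$, and $a$, $r$, $m$ are uniformly $O(\delta)$ by \eqref{eq:lip} and \eqref{eq:sinkhorn}. So $q=k-a-r+m$ belongs to $\D(\alpha',\beta')$ for small $\delta$. Every $\tilde q\in\D(\alpha',\beta')$ has $\iint(\tilde q-k)\,d\alpha'd\beta'=-m$. As in Lemma~\ref{lem:repair}, the two halves of \eqref{eq:log} give
\[
\OT(\alpha',\beta')-\OT(\alpha,\beta)
=\int g\,d(\alpha'-\alpha)+\int f\,d(\beta'-\beta)-\eps m+O(\delta^2).
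\]
After summing over the edges, it remains to show that $m=o(\delta)$.

Let $K(x,y)=k(\Phi_{uv}(x),y)$. Take independent $\W_2$-optimal couplings $(X,X')$ of $(\mu_u,\nu_u)$ and $(Y,Y')$ of $(\mu_v,\nu_v)$. By \eqref{eq:sinkhorn},
\[
m=\mathbb{E}\big[K(X',Y')-K(X',Y)-K(X,Y')+K(X,Y)\big].
\]
For $\tau>0$, define
\[
\eta_\tau(x,y)=\sup_{0<d(x,x')+d(y,y')<\tau}
\frac{|K(x',y')-K(x',y)-K(x,y')+K(x,y)|}{d(x,x')+d(y,y')}.
\]
This function is lower semicontinuous, hence measurable. Since $K$ is Lipschitz, the quotient is bounded by a constant $C$ independent of $\tau$. Wherever $K$ is differentiable, the linear terms in the numerator cancel and $\eta_\tau\to0$ as $\tau\to0$. By Rademacher's theorem this happens $\mu_u\otimes\mu_v$-almost everywhere.

The variable $\ell=d(X,X')+d(Y,Y')$ satisfies $\mathbb{E}\,\ell^2\le\delta^2$. Splitting according to whether $\ell<\tau$ gives
\[
|m|\le\mathbb{E}\big[\ell\,\eta_\tau(X,Y)\big]+C\,\mathbb{E}\big[\ell\,\mathbf{1}_{\ell\ge\tau}\big]
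\le\delta\,\|\eta_\tau\|_{L^2(\mu_u\otimes\mu_v)}+C\delta^2/\tau.
\]
Divide by $\delta$, let $\delta\to0$, and then let $\tau\to0$ using dominated convergence.
\end{proof}

\end{document}
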